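# Stochastic Interventions with Exact Treatment Quotas: A Sharp Equivalence with Tilted Propensity Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the intervention that fills prescribed quotas for $K$ treatments among $n$ units while staying closest, in Kullback–Leibler divergence, to the organic assignment. Its treatment probabilities are ratios of permanents. We prove that they agree with a single Boltzmann–Gibbs tilt of the propensity scores up to an error, summed over all units, of order $\min\{K^2,\sqrt{nK}\}$. The bound holds for all propensity scores, zeros included, and its order is attained. The two policies therefore have the same mean outcome up to $o(n^{-1/2})$, uniformly, if and only if $K=o(n^{1/4})$. In the same generality, we determine the probability of meeting the quotas within a factor $C^K$, and we prove a Berry–Esseen theorem with explicit mean and variance. These results extend Hájek's theory of rejective sampling from two treatments to any number. We also construct a one-step estimator of the mean outcome under exact quotas, with a second-order bias bound that requires no positivity.

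## Introduction

Causal analyses are often asked to evaluate a policy before it is deployed. A *hard intervention* gives every unit the same treatment. Identifying its effect by adjustment requires positivity: that treatment must occur in every covariate stratum. *Stochastic interventions* change the probabilities of treatment instead (Díaz and van der Laan 2012; Correa and Bareinboim 2020).

*Incremental propensity score interventions* (IPI) multiply each unit's odds of treatment by a constant (Kennedy 2019). They never assign a treatment whose propensity is zero, so they need no positivity. Sarvet et al. (2023) use them to describe limited resources. De Aguas (2025) extends them to several treatments, with costs and target shares, through a cost-penalized information projection.

Tilted policies assign units independently, so they control treatment totals only on average. A program with a fixed number of slots must control them exactly. The Gibbs conditioning principle (Csiszár 1984) suggests that the difference fades in large cohorts. For two treatments, Hájek (1964) made this quantitative.

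For more treatments, the available approximations impose regularity or nondegeneracy on the probabilities (Barvinok and Hartigan 2010; McCullagh 2014; Harchaoui, Liu, and Pal 2024). Central limit theorems in total variation (Valiant and Valiant 2011; Daskalakis et al. 2016) are too coarse to condition on one vector of totals. Without such conditions, the best bound we know follows from the van der Waerden and Pinsker inequalities. It is of order $\sqrt{K\log(en/K)/n}$ per unit, which is never negligible against a root-$n$ sampling error.

### Motivation and Contribution

De Aguas (2025) is motivated by prescribed allocations, such as 80/10/10 across three treatments. The target-tilted family in that paper can deliver the shares in expectation, but it needs positivity. The source-tilted family needs no positivity, but it generally does not deliver its target shares.

We impose the shares exactly and ask how well a source-tilted policy describes the result. Theorem 1 gives the worst-case error up to absolute constants. For two treatments, it is at most two units in total, whatever the cohort size and the propensity scores. Theorems 2 and 3 are the corresponding local and central limit theorems. Theorem 4 turns the equivalence into inference from observational data.

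## Preliminaries

### Cohorts and Propensity Scores

Consider $n\ge2$ units with fixed covariates $W_1,\dots,W_n$ and treatments $a\in\{1,\dots,K\}$. Write $\pi_{ia}=\pi(a\mid W_i)$ for the propensity scores, which may vanish. For any array $p$ whose rows are probability vectors, $P_p$ is the law of independent assignments $A_i\sim p_i$. The vector of treatment totals is $N=\sum_i e_{A_i}$.

For $n\times K$ arrays, products are entrywise and $\langle x,y\rangle=\sum_{i,a}x_{ia}y_{ia}$. An array is *additive* if it has the form $u_i+v_a$. The letter $C$ denotes an absolute constant that may change between occurrences.

### Source-Tilted Policies

For $h\in(0,\infty)^K$, the *tilt* of $\pi$ is
$$\pi^h_{ia}=\frac{\pi_{ia}h_a}{\sum_b\pi_{ib}h_b}.$$
An IPI has $K=2$ and $h=(1,e^\delta)$. The source-tilted policies of de Aguas (2025) have this form, and $\pi^h$ is the product-of-experts limit for the target $\nu\propto h$.

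## Quota-Constrained I-Projection

Fix integer quotas $m=(m_1,\dots,m_K)$ that are *feasible*, meaning $P_\pi(N=m)>0$. Among all assignment laws that meet the quotas surely, the divergence from $P_\pi$ is minimized by
$$P^m=P_\pi(\,\cdot\mid N=m).$$
We call $P^m$ the *rationed policy* and write $\rho_{ia}=P^m(A_i=a)$. These probabilities are ratios of permanents.

### Calibrated Tilt

The *calibrated tilt* $q$ minimizes $\sum_i\mathrm{KL}(q_i\|\pi_i)$ subject to $\sum_iq_i=m$. It is the Sinkhorn scaling of $\pi$. It equals some $\pi^h$ when every positive entry of $\pi$ is used by an assignment of positive probability that meets the quotas. In general it is a limit of tilts. We compare the two policies by
$$\Delta=\sum_{i=1}^n\mathrm{TV}(\rho_i,q_i)=\frac12\sum_{i,a}|\rho_{ia}-q_{ia}|.$$

**Theorem 1.** *Let:*

1. *$\pi$ be any array of propensity scores,*
2. *$m$ be any feasible vector of quotas.*

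*Then $\sum_i|\rho_{ia}-q_{ia}|\le2(K-1)$ for every treatment $a$, and*
$$\Delta\le\min\{K(K-1),\;C\sqrt{nK}\}.\tag{1}$$
*Conversely, for all $2\le K\le n$ there are $\pi$ and $m$ with $\Delta\ge C^{-1}\min\{K^2,\sqrt{nK}\}$.*

The two upper bounds are proved in appendices A2 and A4, and the converse in A5.

The worst-case error stops growing once $n$ is of order $K^3$. The extremal example explains the square. About $K$ small treatment groups each misplace a fraction of a unit. The quotas then pass every one of these errors along a chain of about $K$ large groups.

### Probability of Meeting the Quotas

The second bound in (1) rests on a local limit theorem with no nondegeneracy condition.

**Theorem 2.** *Let:*

1. *$q$ be any array whose rows are probability vectors,*
2. *$\Sigma=\sum_i\{\operatorname{diag}(q_i)-q_iq_i^\top\}$ be the covariance of $N$ under $P_q$.*

*Then*
$$\max_{m'}P_q(N=m')\le C^K\det(I+\Sigma)^{-1/2}.\tag{2}$$
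*If $m=\sum_iq_i$ has integer entries, then also*
$$P_q(N=m)\ge C^{-K}\det(I+\Sigma)^{-1/2}.\tag{3}$$

The proof is in appendix A3.

For arbitrary $\pi$ with calibrated tilt $q$, identity (8) below gives
$$\log P_\pi(N=m)=-\sum_i\mathrm{KL}(q_i\|\pi_i)-\tfrac12\log\det(I+\Sigma)+O(K).$$
This determines, within a factor $C^K$, the permanent of any nonnegative $n\times n$ matrix with $K$ distinct columns. For such matrices, Anari et al. (2021) show that the Sinkhorn and Bethe approximations are accurate within $\exp\{O(K\log(en/K))\}$. The determinant removes the logarithm.

### Budgets and Capacities

Let $c(N)\in(-\infty,\infty]$ be any cost of the totals that is finite at some feasible vector. The law minimizing divergence from $P_\pi$ plus expected cost is $P^c\propto e^{-c(N)}P_\pi$. A linear cost gives a tilt exactly. Infinite costs encode budgets, capacities and balance requirements.

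**Corollary 1.** *Let:*

1. *$q^m$ denote the calibrated tilt for the quotas $m$,*
2. *$\bar P=\sum_mP^c(N=m)\,P_{q^m}$ be the corresponding mixture of independent policies.*

*Then the total variation distances between the one-unit marginals of $P^c$ and $\bar P$ sum to at most the right side of (1). For a uniformly random set $S$ of $k\le n/2$ units, the marginals on $S$ satisfy*
$$\mathbb E_S\,\mathrm{KL}(P^c_S\,\|\,\bar P_S)\le CKk/n.\tag{4}$$

The proof is in appendix A4.

Bound (4) is a finite de Finetti theorem, in the spirit of Diaconis and Freedman (1980), for the weighted exchangeable laws studied by Barber et al. (2024). Earlier finite bounds depend on ratios of the weights (Tang 2023). Here the weights are arbitrary.

### Fluctuations

**Theorem 3.** *Let:*

1. *$y\in[0,1]^{n\times K}$ be fixed scores and $T=\sum_iy_{iA_i}$,*
2. *$\sigma^2$ be the variance of $T$ under $P^m$,*
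3. *$\tau^2=\min_{u,v}\sum_{i,a}q_{ia}(y_{ia}-u_i-v_a)^2$, with $q$ the calibrated tilt.*

*Then $|\sigma-\tau|\le CK^{3/2}$ and, if $\tau>0$,*
$$\sup_x\big|P^m\big(T\le\langle q,y\rangle+\tau x\big)-\Phi(x)\big|\le CK^2/\tau.\tag{5}$$

The proof is in appendix A6.

Taking $y$ to be potential outcomes, or rescaled weighted potential outcomes, gives normal approximations for trials randomized by $P^m$. The same law arises in permutation tests that condition on the treatment totals (Rosenbaum 1984). For identical rows, the combinatorial central limit theorem (Bolthausen 1984) already applies. For $K=2$, asymptotic normality and the variance formula go back to Hájek (1964).

## Identification

Assume consistency, conditional ignorability given $W$, and no interference between outcomes. Let $Y\in[0,1]$ and $Q_{ia}=\mathbb E[Y^a\mid W=W_i]$. The cohort's mean outcomes under the rationed and the tilted policy are
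$$\mu^R=\frac1n\langle\rho,Q\rangle,\qquad\mu^S=\frac1n\langle q,Q\rangle.$$
Both $\rho$ and $q$ vanish wherever $\pi$ does, so both means are identified without positivity.

The supremum of $|\mu^R-\mu^S|$ over $Q\in[0,1]^{n\times K}$ is $\Delta/n$. For $2\le K\le n$, Theorem 1 therefore gives
$$\sup_{\pi,m,Q}|\mu^R-\mu^S|\asymp\min\left\{\frac{K^2}{n},\sqrt{\frac Kn}\right\}.\tag{6}$$
This tends to zero exactly when $K=o(n)$. It is $o(n^{-1/2})$ exactly when $K=o(n^{1/4})$.

## One-Step Estimation

Suppose we observe independent organic pairs $(A_i,Y_i)$, and that the feasible quotas satisfy $m_a\ge1$. Let $\hat\pi>0$ and $\hat Q\in[0,1]^{n\times K}$ be estimates from a separate sample. All statements are conditional on that sample and on the covariates.

Let $\hat q$ be the calibrated tilt of $\hat\pi$, and put $w=\hat q/\hat\pi$. Let $(u,v)$ minimize $\sum_{i,a}\hat q_{ia}(\hat Q_{ia}-u_i-v_a)^2$. Define
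$$\xi_i=w_{iA_i}(Y_i-u_i-v_{A_i}),\qquad\hat\mu=\frac1n\Big(\langle\hat q,\hat Q\rangle+\sum_i\xi_i\Big).$$
Constraining $v=0$ gives the one-step estimator for a fixed tilt in de Aguas (2025). The treatment terms $v_a$ account for the calibration.

**Theorem 4.** *Let:*

1. *$\epsilon_\pi^2=n^{-1}\langle w,(\sqrt\pi-\sqrt{\hat\pi})^2\rangle$,*
2. *$\epsilon_Q^2=n^{-1}\langle\hat q,(Q-\hat Q)^2\rangle$.*

*Then $|\xi_i|\le(K+1)\max w$ for every $i$, and*
$$|\mathbb E\hat\mu-\mu^R|\le\frac{K(K-1)}n+C\big(K^2\epsilon_\pi^2+\sqrt K\,\epsilon_\pi\epsilon_Q\big).\tag{7}$$

The proof is in appendix A7.

The constant involves neither a lower bound on $\pi$ nor the conditioning of the calibration equations. The estimate $\hat\pi$ need not locate the zeros of $\pi$. The weights $w$ are known to the analyst and can be inspected.

### Inference

Put $s^2=\sum_i\operatorname{var}(\xi_i)$. Consider a sequence of problems in which $K\max w=o(s)$ and the right side of (7) is $o(s/n)$. Then
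$$\hat\mu\pm\frac{1.96}{n}\Big(\sum_i\xi_i^2\Big)^{1/2}$$
covers $\mu^R$ with limiting probability at least 95%. With bounded weights and $s\asymp\sqrt n$, it suffices that
$$K=o(n^{1/4}),\qquad K\epsilon_\pi=o(n^{-1/4}),\qquad\sqrt K\epsilon_\pi\epsilon_Q=o(n^{-1/2}).$$

## Conclusions

A calibrated tilt of the propensity scores describes exact rationing with the sharp error (6), however badly positivity fails. General constraints on the totals lead to mixtures of such tilts. Incremental interventions can thus stand in for policies that respect hard resource limits, at a known cost.

The results concern one decision time and condition on the cohort's covariates. The converse in Theorem 1 applies to the calibrated tilt, and it leaves open whether a tilt that misses the quotas slightly can be closer to $\rho$. We do not claim that the dependence on $K$ in the variance bound or in the nuisance terms of (7) is optimal.

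# Technical Appendix

## A1 – Reductions and residuals

An I-projection on a linear family lies in the closure of the associated exponential family (Csiszár and Shields 2004, Section 3). Thus $q$ is a limit of tilts $\pi^h$. For every assignment with $N=m$ and positive probability under $P_\pi$,
$$\log\prod_i\frac{\pi^h_{iA_i}}{\pi_{iA_i}}=\sum_am_a\log h_a-\sum_i\log\sum_b\pi_{ib}h_b=\big\langle q,\log(\pi^h/\pi)\big\rangle.$$
Passing to the limit gives
$$P_q=\exp\Big\{\sum_i\mathrm{KL}(q_i\|\pi_i)\Big\}P_\pi\quad\text{on }\{N=m\}.\tag{8}$$
Hence $P^m=P_q(\cdot\mid N=m)$, and we may replace $\pi$ by $q$.

The transportation polytope has integer vertices. So $P_q(N=m)>0$ whenever $\sum_iq_i=m$, and $P^m$ is continuous in such $q$. Delete the treatments with zero quota and replace $q_i$ by $(1-\varepsilon)q_i+\varepsilon m/n$. This lets us assume in A2 and A6 that $q>0$ and $m_a\ge1$.

The next lemma is a network case of the bound on scaled projections of Stewart (1989).

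**Lemma 1.** *Let $p>0$ and $y\in[0,1]^{n\times K}$. Let $R$ be the residual of the $p$-weighted least squares projection of $y$ on additive arrays. Then $|R_{ia}|\le K$.*

*Proof.* The array $pR$ has zero row and column sums. Direct an edge from $i$ to $a$ if $R_{ia}>0$, and from $a$ to $i$ if $R_{ia}<0$. Then $p|R|$ is a circulation, so each edge lies on a simple directed cycle. The cycle visits $j\le K$ treatments. Additive terms cancel around it, so the sum of $|R|$ along it equals an alternating sum of $2j$ entries of $y$. This is at most $j$. ∎

As $\varepsilon\to0$ above, the residuals stay bounded, and every limit point satisfies the normal equations for $q$. So $\tau$ in Theorem 3 also converges, which justifies the reduction for that theorem.

## A2 – Theorem 1: The bound $K(K-1)$

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Products of nonzero linear forms with nonnegative coefficients are stable. Differentiating, or setting a variable to a real number, gives a stable or zero polynomial (Wagner 2011, Lemma 2.4). Hence so does extracting the coefficient of a power of one variable.

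We eliminate variables one at a time, as Gurvits (2008) does, but we follow logarithmic derivatives, as in the barrier method of Marcus, Spielman, and Srivastava (2015). The first inequality below is related to the theorem of Darroch (1964).

**Lemma 2.** *Let $F(t,z)=\sum_jF_j(z)t^j$ be stable with nonnegative coefficients. Fix a positive vector $z$ and $k\ge1$ with $F_{k-1}(z),F_k(z)>0$. Put $t_0=F_{k-1}(z)/F_k(z)$. Then*
$$t_0\,\partial_t\log F(t_0,z)\ge k-1,\qquad\partial_{z_l}\log F(t_0,z)\ge\partial_{z_l}\log F_k(z)\quad\text{for all }l.$$

*Proof.* Write $F(t,z)=\text{const}\cdot\prod_s(t+r_s)$ with $r_s\ge0$. Put $G^s(t)=F(t,z)/(t+r_s)$, with coefficients $G^s_j$. Then $F_j=G^s_{j-1}+r_sG^s_j$.

Since $G^s$ has only real roots, $G^s_{k-2}G^s_k\le(G^s_{k-1})^2$. This inequality is equivalent to each of $t_0G^s_k\le G^s_{k-1}$ and, when $r_s>0$, $G^s_{k-2}\le t_0G^s_{k-1}$. It follows that
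$$\frac{G^s_k}{F_k}\le\frac1{t_0+r_s},\qquad\frac{G^s_{k-2}}{F_{k-1}}\le\frac{t_0}{t_0+r_s}.\tag{9}$$
(For $r_s=0$ both hold with equality: $G^s_{k-2}=F_{k-1}$ gives the second, while the first reads $F_{k+1}/F_k\le F_k/F_{k-1}$ and holds as an inequality by log-concavity of the $F_j$.) Because $\partial_tF=\sum_sG^s$, we have $(k-1)F_{k-1}=\sum_sG^s_{k-2}$. Summing the second part of (9) proves the first claim.

For $\operatorname{Im}t>0$, the zeros of $F$ in the variable $z_l$ lie in the closed lower half-plane. Hence $\operatorname{Im}(\partial_{z_l}F/F)\le0$ at our real point $z$. This real rational function of $t$ is bounded at infinity, because the coefficients are nonnegative and $z>0$. It therefore has the form
$$\frac{\partial_{z_l}F}{F}=b+\sum_s\frac{b_s}{t+r_s},\qquad b_s\ge0.$$
Multiply by $F$ and compare coefficients of $t^k$. This gives $\partial_{z_l}F_k/F_k=b+\sum_sb_sG^s_k/F_k$. The first part of (9) proves the second claim. ∎

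By symmetry it suffices to treat $a=K$. Define
$$F^{(0)}(x,z)=\prod_i\Big(q_{iK}z_i+\sum_{a<K}q_{ia}x_a\Big),$$
and let $F^{(k)}$ be the coefficient of $x_1^{m_1}\cdots x_k^{m_k}$ in $F^{(0)}$. These polynomials are stable. At $z=\mathbf 1$ we have $\partial_{z_i}\log F^{(K-1)}=\rho_{iK}$.

Fix $z=\mathbf1$. For $k=K-1,\dots,1$ in turn, choose $x_k$ by applying Lemma 2 to $F^{(k-1)}$, with variable $x_k$ and index $m_k$. The required coefficients are positive because $q>0$ and $m_k\ge1$.

At each step, the logarithmic derivatives in $z$ and in the variables already chosen can only increase. Put $x_K=1$. The logarithmic derivatives of $F^{(0)}$ are expressed by the tilt $q^x$, so we obtain
$$q^x_{iK}\ge\rho_{iK}\quad\text{for all }i,\qquad\sum_iq^x_{ia}\ge m_a-1\quad\text{for all }a<K.\tag{10}$$

Let $B=\{a:x_a<1\}$ and $x'_a=\max(x_a,1)$. Raising the weights of some treatments lowers the probability of every other treatment. Thus $q^{x'}_{ia}\le q^x_{ia}$ for $a\notin B$, and $q^{x'}_{ia}\le q_{ia}$ for $a\in B\cup\{K\}$. Using (10),
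$$(\rho_{iK}-q_{iK})_+\le q^x_{iK}-q^{x'}_{iK}\le\sum_{a\notin B}(q^x_{ia}-q^{x'}_{ia})=\sum_{a\in B}(q^{x'}_{ia}-q^x_{ia})\le\sum_{a\in B}(q_{ia}-q^x_{ia}).$$
Summing over $i$ and using (10) again gives $\sum_i(\rho_{iK}-q_{iK})_+\le|B|\le K-1$.

Both columns sum to $m_K$, so the negative parts have the same total. This proves the bound for each treatment, and summing over treatments gives $\Delta\le K(K-1)$. ∎

## A3 – Theorem 2: Local limit bounds

**Upper bound.** For a graph Laplacian $\Sigma=\sum_{a<b}g_{ab}(e_a-e_b)(e_a-e_b)^\top$ with $g_{ab}\ge0$, put
$$Z(\Sigma)=\frac1{(2\pi)^K}\int_{[-\pi,\pi]^K}\exp\Big\{-\sum_{a<b}g_{ab}\big(1-\cos(t_a-t_b)\big)\Big\}\,dt.$$
We claim that
$$Z(\Sigma)\le C^K\det(I+\Sigma)^{-1/2}.\tag{11}$$

Let $d=\sum_{b>1}g_{1b}$ and $r=|\sum_{b>1}g_{1b}e^{\mathrm it_b}|\le d$. If $d=0$, the variable $t_1$ can be dropped. Otherwise, averaging over $t_1$ produces $e^{-d}I_0(r)$, where the Bessel function satisfies $I_0(r)\le Ce^r(1+r)^{-1/2}$. Write
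$$d-r=\frac{d^2-r^2}{2d}+\frac{(d-r)^2}{2d}.$$
Considering $r\ge d/2$ and $r<d/2$ separately, we find
$$e^{-d}I_0(r)\le\frac{C}{\sqrt{1+d}}\exp\Big\{-\frac{d^2-r^2}{2d}\Big\},\qquad\frac{d^2-r^2}{2d}=\sum_{1<b<b'}\frac{g_{1b}g_{1b'}}d\big(1-\cos(t_b-t_{b'})\big).$$
Thus $Z(\Sigma)\le C(1+d)^{-1/2}Z(\Sigma')$, where $\Sigma'$ has weights $g_{bb'}+g_{1b}g_{1b'}/d$.

This is the Schur complement: $\Sigma=d\,vv^\top+\Sigma'$ with $v=e_1-\sum_{b>1}(g_{1b}/d)e_b$ and $\|v\|^2\le2$. Iterating gives $\Sigma=\sum_kd_kv_kv_k^\top$ and $Z(\Sigma)\le C^K\prod_k(1+d_k)^{-1/2}$. Hadamard's inequality, applied to the identity plus the Gram matrix of the vectors $\sqrt{d_k}v_k$, gives $\det(I+\Sigma)\le\prod_k(1+2d_k)$. This proves (11).

The covariance of $N$ is the Laplacian with $g_{ab}=\sum_iq_{ia}q_{ib}$. The characteristic function $\phi_i$ of $e_{A_i}$ satisfies
$$|\phi_i(t)|^2=1-2\sum_{a<b}q_{ia}q_{ib}\big(1-\cos(t_a-t_b)\big).\tag{12}$$
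Fourier inversion gives $P_q(N=m')\le Z(\Sigma)$, which proves (2).

**Lower bound.** Write $p=P_q(N=m)$ and $D=\det(I+\Sigma)$. Take independent assignments $A,A'\sim P_q$, with totals $N,N'$. Define
$$B=\{N+N'=2m\},\qquad L=\sum_i(e_{A_i}-e_{A'_i})(e_{A_i}-e_{A'_i})^\top,\qquad V=\operatorname{tr}\{(I+\Sigma)^{-1}L\}.$$
The variable $V$ is a sum of independent terms $V_i\in[0,2]$. Since $\mathbb EL=2\Sigma$, we have $\mathbb EV\le2K$.

*Step 1.* Condition on the unordered pairs $\{A_i,A'_i\}$, which determine $B$ and $L$. The order within each pair is then a fair coin. So the conditional probability of $N=N'$ is
$$\frac1{(2\pi)^K}\int_{[-\pi,\pi]^K}\prod_i\cos(t_{A_i}-t_{A'_i})\,dt.$$
Expand each factor as $\cos\cos+\sin\sin$. This is the expansion of Eulerian orientations over even subgraphs (Borbényi and Csikvári 2020).

On $B$, every term has the form $\prod_a\cos^{2m_a-s_a}(t_a)\sin^{s_a}(t_a)$. If some $s_a$ is odd, the term integrates to zero on every centered cube. Otherwise it is nonnegative. The integral therefore cannot increase when we restrict it to $[-\frac12,\frac12]^K$.

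On that cube we may use $\cos x\ge e^{-x^2}$, valid for $|x|\le1$. The conditional probability is then at least
$$\frac1{(2\pi)^K}\int_{[-1/2,1/2]^K}e^{-t^\top(I+L)t}\,dt\ge C^{-K}\det(I+L)^{-1/2}.$$
The last step is Anderson's inequality: a centered Gaussian vector with covariance at most $I/2$ lies in the cube with probability at least $C^{-K}$.

From $I+L\preceq(I+\Sigma)+L$ and $1+x\le4e^{x/4}$ we get $\det(I+L)\le4^KDe^{V/4}$. Since $p^2=P(B\cap\{N=N'\})$,
$$\mathbb E[\mathbf 1_Be^{-V/8}]\le C^Kp^2D^{1/2}.\tag{13}$$

*Step 2.* By convexity, $\mathbb Ee^{V/2}\le e^{(e-1)K}$. Reweight the joint law by $e^{V/2}$ and normalize. The pairs remain independent, and each has density at least $1/e$ with respect to its original law.

The new characteristic function of $e_{A_i}+e_{A'_i}$ thus has modulus at most $1-(1-|\phi_i|^2)/e$. By (12), the reweighted probability of $B$ is at most $Z(2\Sigma/e)$. Now (11) gives
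$$\mathbb E[\mathbf 1_Be^{V/2}]\le C^KD^{-1/2}.\tag{14}$$

*Step 3.* Hölder's inequality gives $P(B)\le\mathbb E[\mathbf 1_Be^{-V/8}]^{4/5}\,\mathbb E[\mathbf 1_Be^{V/2}]^{1/5}$. With (13) and (14), this becomes
$$P(B)D^{1/2}\le C^K(pD^{1/2})^{8/5}.$$
Let $p_j$ be the probability that $2^j$ independent copies of $N$ sum to $2^jm$, and put $\lambda_j=p_j\det(I+2^j\Sigma)^{1/2}$. Apply the last display to the cohort replicated $2^j$ times. Doubling $\Sigma$ multiplies the determinant by at most $2^K$, so
$$\lambda_j\ge(C^{-K}\lambda_{j+1})^{5/8},\qquad\text{hence}\qquad\lambda_0\ge C^{-5K/3}\lambda_j^{(5/8)^j}.$$

The vector $N-m$ has mean zero and finite support, and it equals zero with positive probability by A1. The classical lattice local limit theorem gives $\lambda_j\ge p_j\ge c_q2^{-jK/2}$ for some $c_q>0$. Letting $j\to\infty$ yields $\lambda_0\ge C^{-5K/3}$, which is (3). ∎

## A4 – Corollary 1 and the bound $C\sqrt{nK}$

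For a set $S$ of units, let $N_S$ be its totals, $\Sigma_S$ their covariance under $P_q$, and $f(S)=\log\det(I+\Sigma_S)$. The likelihood ratio of $P^m_S$ to $P_{q,S}$ at totals $j$ is $P_q(N_{S^c}=m-j)/P_q(N=m)$. Theorem 2 therefore gives
$$\mathrm{KL}(P^m_S\|P_{q,S})\le CK+\tfrac12\big\{f(\{1,\dots,n\})-f(S^c)\big\}.\tag{15}$$

For any set $U$ and $i\in U$, put $M_i=(I+\Sigma_U)^{-1/2}\Sigma_{\{i\}}(I+\Sigma_U)^{-1/2}$. Since $\Sigma_{\{i\}}\preceq I$ and $\Sigma_{\{i\}}\preceq\Sigma_U$, we have $M_i\preceq I/2$. Hence
$$\sum_{i\in U}\{f(U)-f(U\setminus\{i\})\}=-\sum_{i\in U}\log\det(I-M_i)\le2\sum_{i\in U}\operatorname{tr}M_i\le2K.$$
Removing a uniformly random unit from $U$ thus lowers $f$ by at most $2K/|U|$ on average. Removing $\lfloor n/2\rfloor$ random units from the cohort lowers it by at most $2K$ on average.

Let $\kappa_k$ be the average of the left side of (15) over sets of size $k$. We have shown that $\kappa_{\lfloor n/2\rfloor}\le CK$. Because $P_q$ is a product law, $\kappa_k/k$ is nondecreasing (Han 1978). So $\kappa_k\le CKk/n$ for all $k\le n/2$.

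For $k=1$ this says $\sum_i\mathrm{KL}(\rho_i\|q_i)\le CK$. The Pinsker and Cauchy–Schwarz inequalities give $\Delta\le C\sqrt{nK}$, completing (1).

Finally, $P^c=\sum_mP^c(N=m)P^m$. Joint convexity of total variation and of relative entropy proves Corollary 1. ∎

## A5 – Theorem 1: Sharpness

Let $\ell\ge1$, let $J$ be a positive multiple of $3$, and put $M=6J\ell$. Use treatments $a_0,\dots,a_\ell$ and $b_1,\dots,b_J$, with the following units:

- For each $j=1,\dots,\ell$, a block of $M$ units chooses $a_{j-1}$ or $a_j$ with probability $1/2$ each.
- For each $k=1,\dots,J$, one unit chooses $b_k$ with probability $1/3$ and $a_\ell$ otherwise.
- For each $k=1,\dots,J$, a second unit chooses $a_0$ with probability $1/3$ and $b_k$ otherwise.

The expected totals are integers. Take them as the quotas, so that $q=\pi$.

The quota of $b_k$ is one. Its two units must therefore receive $(b_k,a_0)$, with weight $1/9$, or $(a_\ell,b_k)$, with weight $4/9$. Let $X$ count the pairs of the first kind. The remaining quotas hold exactly when, in every block $j$, the number of units receiving $a_j$ is $M/2+X-J/3$. Thus
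$$P^m(X=x)\propto\binom Jx4^{-x}\binom M{M/2+x-J/3}^{\ell},\qquad0\le x\le J.$$

When $x$ increases by one, the last factor is multiplied by at most
$$\Big(\frac{M/2+J/3}{M/2-J/3}\Big)^\ell=\Big(\frac{9\ell+1}{9\ell-1}\Big)^\ell\le e^{1/4}<\frac43.$$
So $X$ is dominated in likelihood ratio order by a binomial variable with $J$ trials and odds $1/3$. In particular $\mathbb EX\le J/4$. Each block contributes at least $|\mathbb EX-J/3|\ge J/12$ to $\Delta$, and so $\Delta\ge\ell J/12$.

The construction uses $\ell+1+J$ treatments and at most $8J\ell^2$ units. Surplus treatments can be given quota zero. Surplus units can be assigned one treatment with certainty, with its quota raised accordingly. Neither changes $\Delta$.

If $K\ge6$ and $n\ge4K$, take
$$J=3\lfloor K/6\rfloor,\qquad\ell=\big\lfloor\min\{K/4,\sqrt{n/(4K)}\}\big\rfloor.$$
The construction fits, and $\ell J\ge C^{-1}\min\{K^2,\sqrt{nK}\}$.

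In the remaining cases, $\min\{K^2,\sqrt{nK}\}\le5K$. Use $\lfloor K/2\rfloor$ disjoint blocks, each with two units, two treatments of quota one, and rows $(1/3,2/3)$ and $(2/3,1/3)$. Conditioning changes $1/3$ to $1/5$, so each block contributes $4/15$ to $\Delta$. ∎

## A6 – Theorem 3: Normal approximation

*Step 1: a zero-free strip.* For $\theta\in\mathbb C^K$, put
$$f(\theta)=\mathbb E_{P^m}\exp\Big\{\sum_i\theta_{A_i}y_{iA_i}\Big\}.$$
Suppose $|\operatorname{Im}\theta_K|<\pi$ and the other coordinates are real. Then $f(\theta)$ is a positive multiple of the polynomial $F^{(K-1)}$ from A2, built with the weights $q_{ia}e^{\theta_ay_{ia}}$ for $a<K$ and evaluated at $z_i=e^{\theta_Ky_{iK}}$.

These $z_i$ lie in one open half-plane bounded by a line through the origin. The polynomial is homogeneous and stable, so $f(\theta)\ne0$. The same holds with any other treatment in place of $K$.

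We combine these facts by the analytic disc argument behind the classical flat tube theorem. Fix $\zeta$ with $|\operatorname{Im}\zeta|<\pi/K$, and divide the unit circle into $K$ equal arcs. For each $a$, choose a smooth real function supported in the interior of arc $a$, with absolute value below $\pi$ and mean $\operatorname{Im}\zeta$ over the circle. It is the boundary imaginary part of a function $g_a$ that is holomorphic in the disc, continuous on its closure, and satisfies $g_a(0)=\zeta$.

At each point of the circle, at most one $g_a$ is nonreal. Hence $f(sg_1,\dots,sg_K)$ has no zero on the circle for any $s\in[0,1]$. Its winding number is zero at $s=0$, and so also at $s=1$. By the argument principle, $f(\zeta,\dots,\zeta)\ne0$.

Consequently $\Lambda(\zeta)=\log\mathbb E_{P^m}e^{\zeta T}$ is holomorphic for $|\operatorname{Im}\zeta|<\pi/K$.

*Step 2: cumulants.* We use the reflection argument of Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021). Let $U=\operatorname{Re}\Lambda$, so that $U(x+\mathrm it)\le U(x)$. For $0<b<\pi/(2K)$, the function
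$$U(x+\mathrm it)-U(x+\mathrm i(2b-t))$$
is harmonic on $0\le t\le b$. It is nonnegative at $t=0$ and zero at $t=b$. It tends to zero as $|x|\to\infty$, because $T$ has finite support. By the minimum principle it is nonnegative. Differentiating at $t=b$ gives $\operatorname{Im}\Lambda'(x+\mathrm ib)\ge0$.

For real $x$, the function $\operatorname{Im}\Lambda'(x+e^{\mathrm i\varphi}/K)$ is therefore nonnegative for $\varphi\in[0,\pi]$. Its $k$th sine coefficient is $\Lambda^{(k+1)}(x)/(k!K^k)$. Since $|\sin k\varphi|\le k\sin\varphi$,
$$|\Lambda^{(k+1)}(x)|\le k\cdot k!\,K^{k-1}\Lambda''(x).\tag{16}$$
For real $|t|\le1/(8K)$, summing the Taylor series gives
$$\big|\Lambda(\mathrm it)-\mathrm it\,\mathbb ET+t^2\sigma^2/2\big|\le2K|t|^3\sigma^2\le t^2\sigma^2/4.$$
If $\sigma>0$, Esseen's smoothing inequality now bounds the Kolmogorov distance between $(T-\mathbb ET)/\sigma$ and the standard normal law by $CK/\sigma$.

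*Step 3: mean and variance.* For real $x$, let $q(x)$ be the calibrated tilt of the row-normalized array $qe^{xy}$, and put $M(x)=\langle q(x),y\rangle$. The corresponding rationed policy is $P^m$ reweighted by $e^{xT}$. Theorem 1 therefore gives
$$|\Lambda'(x)-M(x)|\le K^2.\tag{17}$$

The map $q(x)$ is smooth by the implicit function theorem. Its derivative $\dot q$ has zero row and column sums, and $\dot q/q-y$ is additive. Hence $\dot q=qR$, where $R$ is the $q(x)$-weighted residual of $y$.

Since $\dot R$ is additive, $M'=\langle q,R^2\rangle$ and $M''=\langle q,R^3\rangle$. In particular $M'(0)=\tau^2$, and $|M''|\le KM'$ by Lemma 1. Similarly $|\Lambda'''|\le4K\Lambda''$ by (16).

For $0<x\le1/K$, the increments of $\Lambda'$ and $M$ over $[0,x]$ are thus $x\sigma^2(1+O(Kx))$ and $x\tau^2(1+O(Kx))$. By (17),
$$|\sigma^2-\tau^2|\le2K^2/x+CKx(\sigma^2+\tau^2).$$
If $\sigma+\tau>K^{3/2}$, take $x=\sqrt K/(\sigma+\tau)$ to obtain $|\sigma-\tau|\le CK^{3/2}$. Otherwise that bound is immediate.

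Inequality (5) is trivial unless $\tau$ exceeds a large multiple of $K^2$. In that case $\sigma\ge\tau/2$. Replacing $\mathbb ET$ by $\langle q,y\rangle$ and $\sigma$ by $\tau$ adds at most $C(K^2+K^{3/2})/\tau$ to the bound of Step 2. ∎

## A7 – Theorem 4: Bias and coverage

Put $R_{ia}=\hat Q_{ia}-u_i-v_a$. Lemma 1 gives $|R|\le K$, and hence the bound on $\xi_i$.

Let $p=w\pi$. The arrays $q$ and $\hat q$ have the same row and column sums, and $R$ is orthogonal to additive arrays under $\hat q$. Thus $\langle\hat q-q,\hat Q\rangle=-\langle q,R\rangle$, and
$$n(\mathbb E\hat\mu-\mu^S)=\langle p-q,Q-\hat Q\rangle+\langle p-q,R\rangle.\tag{18}$$

*Step 1: a bounded additive array.* Since $\log w$ is additive, each tilt of $\pi$ has the form $s=pe^\lambda$ with $\lambda_{ia}=\beta_a-\alpha_i$. Define
$$\psi(x)=\int_0^x\mathbf 1\{\min_a|t-\beta_a|\le1\}\,dt,\qquad\tilde\lambda_{ia}=\psi(\beta_a)-\psi(\alpha_i).$$
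The array $\tilde\lambda$ is additive and has the sign of $\lambda$. It equals $\lambda$ where $|\lambda|\le1$, and satisfies $1\le|\tilde\lambda|\le2K$ elsewhere.

Where $|\lambda|\le1$, we have $(s-p)\tilde\lambda\asymp p\lambda^2$. Elsewhere, $(s-p)\tilde\lambda\asymp(s+p)|\tilde\lambda|$. In both cases, entrywise,
$$(\sqrt s-\sqrt p)^2+|s-p-p\tilde\lambda|+K^{-1}p\tilde\lambda^2\le C(s-p)\tilde\lambda.\tag{19}$$
Let $s$ tend to $q$ and pass to a subsequence on which $\tilde\lambda$ converges. We obtain an additive array $\tilde\lambda$, bounded by $2K$, for which (19) holds with $s=q$.

*Step 2: stability.* Put $\Gamma=\langle q-p,\tilde\lambda\rangle$, $d=|\sqrt{\hat q}-\sqrt p|$, and $\eta^2=\sum_{i,a}d_{ia}^2=n\epsilon_\pi^2$. By additivity, $\Gamma=\langle\hat q-p,\tilde\lambda\rangle$. Using $|\hat q-p|\le2d\sqrt p+d^2$, Cauchy–Schwarz and (19),
$$\Gamma\le\langle|\hat q-p|,|\tilde\lambda|\rangle\le C\eta\sqrt{K\Gamma}+2K\eta^2.$$
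Both $\Gamma$ and the middle term are therefore at most $CK\eta^2$.

*Step 3: the two terms of (18).* Since $\langle\hat q\tilde\lambda,R\rangle=0$,
$$|\langle q-p,R\rangle|\le|\langle q-p-p\tilde\lambda,R\rangle|+|\langle(p-\hat q)\tilde\lambda,R\rangle|\le CK^2\eta^2.$$
Next let $g=|\sqrt q-\sqrt p|$. By (19), $\sum_{i,a}g_{ia}^2\le CK\eta^2$. Also $|p-q|\le g(2\sqrt{\hat q}+2d+g)$. Cauchy–Schwarz gives
$$|\langle p-q,Q-\hat Q\rangle|\le C\sqrt K\,\eta\sqrt n\,\epsilon_Q+CK\eta^2.$$
Divide by $n$ and add $|\mu^R-\mu^S|\le K(K-1)/n$. This proves (7).

*Coverage.* The $\xi_i$ are independent and uniformly $o(s)$, where $s^2=\sum_i\operatorname{var}(\xi_i)$. Lindeberg's theorem and the bias condition show that $n(\hat\mu-\mu^R)/s$ is asymptotically standard normal.

The variance of $\sum_i\xi_i^2$ is at most $(K+1)^2(\max w)^2\,\mathbb E\sum_i\xi_i^2$, and $\mathbb E\sum_i\xi_i^2\ge s^2$. So $\sum_i\xi_i^2$ divided by its mean tends to one in probability. The stated interval therefore has limiting coverage of at least 95%. ∎
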